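# A SHORT PROOF OF THE LIMIT POINT THEOREM FOR A ONE-PARAMETRIC SMOOTHING OF MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bouza and Quintana studied the smoothing of a mathematical program with complementarity constraints (MPCC) given by the single equation $r(x)^Ts(x)=\tau$. Their main theorem on limit points concerns limits of stationary points as $\tau\to0$. Such a limit is C-stationary under MPCC-LICQ. It is S-stationary under MPCC-MFCQ if the multiplier of the equation is nonpositive infinitely often. We prove both statements with two algebraic identities and one passage to the limit, without case distinctions and without any earlier convergence theorem. The proof needs only continuously differentiable data and MPCC-MFCQ at the limit, also for the first statement.

**KEYWORDS:** complementarity constraints, smoothing, Fritz John multipliers, C-stationarity, S-stationarity.

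**MSC:** 90C30, 90C33.

**RESUMEN**

Bouza y Quintana estudiaron la suavización de un problema con restricciones de complementariedad (MPCC) mediante la ecuación $r(x)^Ts(x)=\tau$. Damos una demostración breve de su teorema sobre puntos límite. Si los datos son de clase $C^1$, todo límite de puntos estacionarios, cuando $\tau\to0$, en el que se cumpla MPCC-MFCQ es C-estacionario. Si además el multiplicador de la ecuación es no positivo infinitas veces, el límite es S-estacionario. La prueba usa dos identidades algebraicas y un solo paso al límite.

**PALABRAS CLAVE:** restricciones de complementariedad, suavización, multiplicadores de Fritz John, C-estacionariedad, S-estacionariedad.

## 1. INTRODUCTION

Given continuously differentiable maps $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^q$ and $r,s:\mathbb R^n\to\mathbb R^m$, consider the MPCC

$$(\mathcal P):\quad \min f(x)\quad\text{s.t.}\quad x\in\mathcal M=\{x \mid g(x)\le0,\ r(x)\ge 0,\ s(x)\ge0,\ r(x)^Ts(x)=0\}.\tag{1.1}$$

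Such models arise in bilevel optimization [4] and in the optimal control of nonsmooth systems [9]. A common way to solve them is to perturb the complementarity condition by a parameter $\tau>0$ and drive $\tau$ to zero. Our subject is the scheme

$$(\mathcal P_\tau):\quad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ r(x),s(x)\ge0,\ \ r(x)^Ts(x)=\tau.\tag{1.2}$$

We also refer to the componentwise smoothing, see [3], and to the regularization of Scholtes [12]:

$$(\mathcal Q_\tau):\quad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ r(x),s(x)\ge0,\ \ r_i(x)s_i(x)=\tau,\ i=1,\dots,m,\tag{1.3}$$

$$(\mathcal R^{\mathcal S}_\tau):\quad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ r(x),s(x)\ge0,\ \ r_i(x)s_i(x)\le\tau,\ i=1,\dots,m.\tag{1.4}$$

Limits of stationary points of $\mathcal R^{\mathcal S}_\tau$ were shown to be C-stationary under MPCC-LICQ in [12], and under MPCC-MFCQ by Hoheisel, Kanzow and Schwartz [6]. Related results cover penalty methods [7], smoothed complementarity functions [13] and disjunctive regularizations [8]. Sequential optimality conditions [1, 10] give a common framework for several methods.

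For $\mathcal P_\tau$, the main result on limit points is Theorem 3.1 of Bouza and Quintana [2]. Their proof of S-stationarity has two cases, according to whether all pairs $(r_i,s_i)$ vanish at the limit, and each case has its own boundedness argument. Their proof of C-stationarity appeals to the theorem of [12]. The closest earlier argument that we know under MPCC-MFCQ is that of [6]. It defines new multipliers according to the active sets and proves boundedness by contradiction. A second contradiction disposes of the multipliers of the product constraints, and the signs are then checked separately.

In this paper we reprove [2, Theorem 3.1] without these steps, assuming only MPCC-MFCQ in both of its parts. The key is that the usual MPCC multipliers $\alpha,\beta$ attached to a stationary point of $\mathcal P_\tau$ satisfy

$$\alpha_i\,r_i(x)=\beta_i\,s_i(x).$$

This relation involves neither $\tau$ nor the multiplier of the smoothing equation, which may be unbounded. It survives scaling and limits. On $\mathcal M$ it says exactly that the inactive functions $r_i,s_i$ have zero multipliers. So the active sets need not be followed along the sequence.

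The other ingredients are not ours. The multipliers $\alpha,\beta$ are standard [2, 7, 12], and their product is computed for $\mathcal Q_\tau$ in [2]. Normalizing multipliers is classical, and Fritz John conditions for MPCC go back to [5, 11]. Our contribution is the use of the relation above to reduce the theorem to one closed system. The genericity results in [2, Section 4] are a separate matter and are not treated here.

Section 2 fixes the definitions. Section 3 proves the theorem and then derives the two companion results of [2, Section 3]. An example follows in Section 4, and Section 5 concludes.

Throughout, $\nabla g(x)$, $\nabla r(x)$ and $\nabla s(x)$ are the matrices whose columns are the gradients of the components. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2. PRELIMINARIES

For $\bar x\in\mathcal M$, put $I_g(\bar x)=\{j\mid g_j(\bar x)=0\}$ and $I_{rs}(\bar x)=\{i\mid r_i(\bar x)=s_i(\bar x)=0\}$.

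**Definition 2.1.** *MPCC-MFCQ holds at $\bar x\in\mathcal M$ if the family*

$$\{\nabla r_i(\bar x)\mid r_i(\bar x)=0\}\cup\{\nabla s_i(\bar x)\mid s_i(\bar x)=0\}\tag{2.1}$$

*is linearly independent and some $d\in\mathbb R^n$, orthogonal to all its members, satisfies $\nabla g_j(\bar x)^Td<0$ for all $j\in I_g(\bar x)$. MPCC-LICQ holds if the family (2.1), enlarged by $\nabla g_j(\bar x)$, $j\in I_g(\bar x)$, is linearly independent.*

MPCC-LICQ implies MPCC-MFCQ, since the inner products of $d$ with linearly independent vectors can be prescribed freely.

**Definition 2.2.** *A point $\bar x\in\mathcal M$ is W-stationary if there are $\mu\in\mathbb R^q$, $\mu\ge0$, and $\alpha,\beta\in\mathbb R^m$ with*

$$\nabla f(\bar x)+\nabla g(\bar x)\mu-\nabla r(\bar x)\alpha-\nabla s(\bar x)\beta=0,$$

$$\mu_jg_j(\bar x)=\alpha_ir_i(\bar x)=\beta_is_i(\bar x)=0\quad\text{for all } i,j.\tag{2.2}$$

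*It is C-, M- or S-stationary if the multipliers can be chosen so that, for all $i\in I_{rs}(\bar x)$, respectively:*

*(C) $\alpha_i\beta_i\ge0$;*

*(M) $\alpha_i\beta_i=0$ or $\alpha_i,\beta_i>0$;*

*(S) $\alpha_i,\beta_i\ge0$.*

These are the notions used in [2], with zero multipliers assigned to the inactive constraints.

## 3. LIMITS OF STATIONARY POINTS

### 3.1. Case $\mathcal P_\tau$

**Definition 3.1.** (cf. [2]) *A feasible point $x$ of $\mathcal P_\tau$ is stationary if there are multipliers $\mu,\rho,\sigma\ge0$ and $\delta\in\mathbb R$ such that, with all functions evaluated at $x$,*

$$\begin{gathered}\nabla f+\nabla g\,\mu-\nabla r\,\rho-\nabla s\,\sigma+\delta\sum_{i=1}^m\big(s_i\nabla r_i+r_i\nabla s_i\big)=0,\\ \mu_jg_j=\rho_ir_i=\sigma_is_i=0\quad\text{for all } i,j.\end{gathered}\tag{3.1}$$

*A sequence of stationary points $x^k$ of $\mathcal P_{\tau^k}$, with multipliers $(\mu^k,\rho^k,\sigma^k,\delta^k)$, is proper if $\delta^k\le0$ for infinitely many $k$.*

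The next statement is [2, Theorem 3.1], except that part (b) is stated there under the stronger MPCC-LICQ.

**Theorem 3.1.** *Suppose that $x^k$ is stationary for $\mathcal P_{\tau^k}$, that $\tau^k\to0$ and $x^k\to\bar x$, and that MPCC-MFCQ holds at $\bar x$. Then:*

*(a) If the sequence is proper, $\bar x$ is S-stationary for $\mathcal P$.*

*(b) Whether or not the sequence is proper, $\bar x$ is C-stationary for $\mathcal P$.*

**Proof:** By continuity, $\bar x\in\mathcal M$. Put

$$\alpha^k=\rho^k-\delta^ks(x^k),\qquad \beta^k=\sigma^k-\delta^kr(x^k).$$

Since $\rho_i^kr_i=\sigma_i^ks_i=0$ at $x^k$, multiplying out gives, at $x^k$,

$$\alpha_i^kr_i=-\delta^kr_is_i=\beta_i^ks_i,\qquad \alpha_i^k\beta_i^k=\rho_i^k\sigma_i^k+(\delta^k)^2r_is_i\ge0.\tag{3.2}$$

Hence $w^k=(1,\mu^k,\alpha^k,\beta^k)$ solves, at $x=x^k$, the following system in $w=(\lambda,\mu,\alpha,\beta)$:

$$\begin{gathered}\lambda\nabla f(x)+\nabla g(x)\mu-\nabla r(x)\alpha-\nabla s(x)\beta=0,\qquad\lambda\ge0,\quad\mu\ge0,\\ \mu_jg_j(x)=0,\qquad\alpha_ir_i(x)=\beta_is_i(x),\qquad\alpha_i\beta_i\ge0\qquad\text{for all } i,j.\end{gathered}\tag{3.3}$$

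This system defines a closed set of pairs $(x,w)$ and is invariant under positive scaling of $w$. So a subsequence of $w^k/\|w^k\|$ converges to a solution $w=(\lambda,\mu,\alpha,\beta)\neq0$ of (3.3) at $x=\bar x$. As $r_i(\bar x)s_i(\bar x)=0$, one side of $\alpha_ir_i(\bar x)=\beta_is_i(\bar x)$ vanishes, and therefore both do. Thus (2.2) holds: only active constraints have nonzero multipliers.

Suppose $\lambda=0$. The inner product of the first equation in (3.3) with the vector $d$ of Definition 2.1 gives $\sum_{j\in I_g(\bar x)}\mu_j\nabla g_j(\bar x)^Td=0$, so $\mu=0$. The linear independence of (2.1) then gives $\alpha=\beta=0$, contradicting $w\ne0$. Hence $\lambda>0$, and the multipliers $(\mu,\alpha,\beta)/\lambda$ prove (b).

For (a), choose the subsequence among the indices with $\delta^k\le0$. For these indices $\alpha^k,\beta^k\ge0$ by definition, so $\alpha,\beta\ge0$. □

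The proof of the main theorem is now complete. The first identity in (3.2) also yields the second-order result [2, Theorem 3.2], by the negative curvature argument of Scholtes [12].

For $C^2$ data, let $H^k$ be the Hessian at $x^k$ of

$$f+(\mu^k)^Tg-(\rho^k)^Tr-(\sigma^k)^Ts+\delta^kr^Ts.$$

We use the second-order necessary condition in its weak form: $d^TH^kd\ge0$ whenever $d$ is orthogonal to the gradients of all constraints of $\mathcal P_{\tau^k}$ that are active at $x^k$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let the data be $C^2$, let MPCC-LICQ hold at $\bar x$, and let every $x^k$ satisfy the second-order necessary condition. Then $\bar x$ is M-stationary for $\mathcal P$.*

**Proof:** We work along the subsequence of the previous proof. Since $\lambda>0$, the vectors $(\mu^k,\alpha^k,\beta^k)$ converge to multipliers $(\bar\mu,\bar\alpha,\bar\beta)$ that satisfy (C). If (M) fails, then $\bar\alpha_\ell,\bar\beta_\ell<0$ for some $\ell\in I_{rs}(\bar x)$. From $\delta^ks_\ell(x^k)\ge-\alpha^k_\ell$ and $0\le s_\ell(x^k)\to0$, we get $s_\ell(x^k)>0$ for large $k$, and $\delta^k\to+\infty$.

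Consider the following linear equations in $d$, with gradients taken at $x^k$:

$$\begin{aligned}&\nabla g_j^Td=0,\ \ j\in I_g(\bar x);&&\nabla(r_is_i)^Td=0,\ \ i\notin I_{rs}(\bar x);\\&\nabla r_i^Td=\nabla s_i^Td=0,\ \ i\in I_{rs}(\bar x)\setminus\{\ell\};\qquad&&\nabla r_\ell^Td=\beta^k_\ell,\quad\nabla s_\ell^Td=-\alpha_\ell^k.\end{aligned}$$

For $i\notin I_{rs}(\bar x)$, the vector $\nabla(r_is_i)(\bar x)$ is a positive multiple of the gradient of the one active function among $r_i,s_i$. By MPCC-LICQ, the coefficient matrices therefore converge to a matrix of full row rank. So for large $k$ there are solutions $d^k$ forming a bounded sequence.

Fix a large $k$, evaluate at $x^k$, and put $u_i=\nabla r_i^Td^k$ and $v_i=\nabla s_i^Td^k$. Then $s_iu_i+r_iv_i=0$ for every $i$. For $i=\ell$, this is the first identity in (3.2). Moreover, for each $i$, either $u_i=v_i=0$ or $r_i+s_i>0$. In both cases,

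$$u_iv_i\le0,\qquad r_i=0\Rightarrow u_i=0,\qquad s_i=0\Rightarrow v_i=0.$$

Also, every $g_j$ active at $x^k$ has $j\in I_g(\bar x)$. Hence $d^k$ is admissible in the second-order condition. The matrix $H^k$ is the sum of $\delta^k\sum_i(\nabla r_i\nabla s_i^T+\nabla s_i\nabla r_i^T)$ and the Hessian of $f+(\mu^k)^Tg-(\alpha^k)^Tr-(\beta^k)^Ts$, which stays bounded. Thus

$$0\le(d^k)^TH^kd^k=O(1)+2\delta^k\sum_{i=1}^mu_iv_i\le O(1)-2\delta^k\alpha_\ell^k\beta_\ell^k\to-\infty,$$

a contradiction. □

### 3.2. Cases $\mathcal Q_\tau$ and $\mathcal R^{\mathcal S}_\tau$

The proof of Theorem 3.1 never uses that the $m$ pairs share one multiplier $\delta^k$. It therefore also gives [2, Theorem 3.3] and the theorem of [6] for problem (1.1).

**Theorem 3.3.** *Suppose that $x^k$ is a Karush-Kuhn-Tucker point of $\mathcal Q_{\tau^k}$ or of $\mathcal R^{\mathcal S}_{\tau^k}$, that $\tau^k\to0$ and $x^k\to\bar x$, and that MPCC-MFCQ holds at $\bar x$. Then $\bar x$ is C-stationary for $\mathcal P$.*

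**Proof:** Again $\bar x\in\mathcal M$, and (3.1) holds with a separate multiplier $\delta_i^k$ for the $i$-th summand. Put $\alpha_i^k=\rho_i^k-\delta_i^ks_i(x^k)$ and $\beta_i^k=\sigma_i^k-\delta_i^kr_i(x^k)$. Then (3.2) holds with $\delta_i^k$ in place of $\delta^k$, and the rest of the proof of Theorem 3.1(b) is unchanged. □

## 4. AN EXAMPLE

Take $n=4$, $m=2$, no constraints $g$, and

$$f(x)=-(x_1+x_2+x_3+x_4),\qquad r(x)=(x_1,x_3),\qquad s(x)=(x_2,x_4).$$

For $t>0$ and $\tau=2t^2$, the point $x(t)=(t,t,t,t)$ is stationary for $\mathcal P_\tau$, with $\rho=\sigma=0$ and $\delta=1/t$. As $t\to0$ it tends to the origin, where MPCC-LICQ holds and the unique multipliers are $\alpha=\beta=(-1,-1)$. The origin is thus C-stationary but not M-stationary. So the conclusion of Theorem 3.1(b) cannot be raised to M-stationarity, and $\delta$ need not stay bounded.

The example also shows why a direct proof of (b) is useful. In [2], a stationary point of $\mathcal P_\tau$ with $\delta>0$ is regarded as a stationary point of $\mathcal R^{\mathcal S}_\tau$. Here $r_is_i=\tau/2$, so no constraint of $\mathcal R^{\mathcal S}_\tau$ is active at $x(t)$. Since $\nabla f\ne0$, the point $x(t)$ is not stationary for that problem. For $m\ge2$, the reduction would need a version of [12] with a separate parameter for each pair. The proofs in Section 3 do not use this reduction, and they confirm the statements made in [2, Section 3].

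## 5. CONCLUSIONS

For every $\tau$, the stationary points of $\mathcal P_\tau$ solve one closed homogeneous system, namely (3.3). On $\mathcal M$, this system is the Fritz John form of C-stationarity. The limit point theorem of [2] therefore follows from the compactness of the unit sphere and the definition of MPCC-MFCQ.

In the comparison made in [2], $\mathcal P_\tau$ is the only scheme that requires MPCC-LICQ for C-stationarity. Theorem 3.1(b) removes this difference, since MPCC-MFCQ at the limit is enough.
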